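\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\ew}{\mathrm{w}}
\newcommand{\nei}{\mathcal N}
\newcommand{\mU}{\mathcal U}
\newcommand{\mZ}{\mathcal Z}
\newcommand{\Zobs}{Z^{\mathrm{obs}}}
\newcommand{\Yobs}{Y^{\mathrm{obs}}}
\newcommand{\pval}{\mathrm{pval}}
\newcommand{\pF}{p_{\mathrm{FCT}}}
\newcommand{\PP}{\mathbb P}

\title{A Short Proof of Finite-Sample Validity for\\ Randomization Tests of Monotone Spillover Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomization tests can detect spillovers in a network without a model for the outcomes. Huang, Li and Toulis (2025) extended them to the hypothesis that spillovers are monotone, by testing each pair of adjacent exposure levels and merging the $p$-values with Fisher's rule. Their validity proof passes through a sharper null hypothesis, a theorem on conditioning mechanisms, and two lemmas on evidence factors. In this paper, we replace all of these by one construction. At each stage the pool of assignments to be compared is generated first, and an independent uniform variable then selects the observed assignment from the pool. Each $p$-value is at least as large as its uniform variable, and every claim of the theorem follows. The proof is self-contained, allows any number of Monte Carlo draws, and also covers arbitrary designs. For non-uniform modules we use the conditioning event of the original proof, because the weaker event printed in the original algorithm makes the theorem false.
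\end{abstract}

{\bf Keywords}: causal inference, coupling, interference, monotone spillover, randomization test

\section{Introduction}
When experimental units are linked by a network, treating one unit can change the outcomes of others. Conditional randomization tests detect such spillovers in finite samples. They restrict attention to units and assignments for which the null hypothesis determines the missing outcomes \citep{athey2018,basse2019,puelz2022}.

\citet{huang2025}, henceforth HLT, carried this approach over to the hypothesis that the outcome of an untreated unit is monotone in its exposure. They test adjacent exposure levels on successive, possibly overlapping, parts of the network. Their main result (HLT, Theorem~1) makes three claims under a Bernoulli design: each $p$-value is valid, the $p$-values are jointly stochastically larger than uniform, and their Fisher combination is valid.

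The original proof, which is the only one we know, has four layers. It treats an equality null through the conditioning mechanisms of \citet{basse2019}. It then transfers validity to the inequality null by way of a second, infeasible $p$-value. Finally, it applies one lemma of \citet{rosenbaum2011} for the joint bound and another for the combination.

In this paper, we obtain the three claims together from a single inequality,
\[
\pval_k\ \ge\ U_k,\qquad U_1,U_2,\ldots\ \text{independent and uniform}.
\]
The $U_k$ are drawn first and the experiment is generated from them, so their uniformity and independence need no proof. The same argument gives HLT's Theorem~2 on arbitrary designs.

One amendment to the statement cannot be avoided. HLT's proof conditions on the set of active focal units being \emph{unchanged}, whereas their algorithm, as printed, only requires that this set \emph{lose no member}. The two conditions coincide for uniform modules, which is the kind their module construction produces. We prove the theorem for all modules under the first condition. Under the second, we give non-uniform modules for which a true null is rejected with probability tending to one.

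The ingredients of our argument come from earlier work. The comparison of test statistics under an inequality null is due to \citet{caughey2023}, and HLT use it too. \citet{bugni2026} pair that comparison with a sorted list of scores to validate a single permutation test. \citet{zhang2024} describe conditional tests by partitions of the assignment space and prove a product bound for nested tests. Monte Carlo tests go back to \citet{dwass1957}, and conditioning on an unordered sample is a familiar device in conformal and permutation inference \citep{vovk2005,ramdas2023}. Building a random sequence from independent uniforms is the ``standard construction'' in the theory of stochastic orders \citep{veinott1965,shanthikumar1987}. Our contribution is to apply that construction to the assignments themselves, so that single-test validity and the combination no longer need separate arguments.

Section~\ref{sec:setup} fixes notation and Section~\ref{sec:overview} presents the argument. Sections~\ref{sec:bern} and~\ref{sec:general} treat Bernoulli and arbitrary designs, and Section~\ref{sec:concl} concludes. Appendix~\ref{app:proof} contains the proofs. Appendix~\ref{app:ex} contains two counterexamples, which the proofs do not use.

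\section{Problem Setup}\label{sec:setup}
There are $N$ units, indexed by $[N]=\{1,\ldots,N\}$. The assignment $\Zobs\in\{0,1\}^N$ is drawn from a known design $P$. The potential outcomes $Y_i(z)$ are fixed real numbers, and $\Yobs=Y(\Zobs)$. A set in a subscript denotes a sub-vector. The units are the vertices of a simple undirected graph, in which $\nei_i$ is the set of neighbors of $i$ and $\nei(S)=\bigcup_{i\in S}\nei_i$.

\begin{assumption}[Treatment exposure]\label{a:exp}
There are ordered levels $\ew_1<\cdots<\ew_K$, known maps $w_i:\{0,1\}^N\to\{\ew_1,\ldots,\ew_K\}$, and functions $y_i$ such that $Y_i(z)=y_i(z_i,w_i(z))$ for every $i$ and $z$.
\end{assumption}

Assumption~\ref{a:exp} is in force throughout. The leading example is the number of treated neighbors, $w_i(z)=\sum_{j\in\nei_i}z_j$.

\subsection{Null hypothesis of monotone spillover effects}
The monotone null is $H_0=\bigcap_{k\in[K-1]}H_{0k}$, where
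\[
H_{0k}:\quad y_i(0,\ew_k)\ \ge\ y_i(0,\ew_{k+1})\quad\text{for all } i\in[N].
\]
Suppose that $\pval_k$ is a $p$-value for $H_{0k}$. In HLT's terminology, these $p$-values are \emph{stochastically larger than uniform} if
\begin{equation}\label{eq:slu}
\PP(\pval_1\le\alpha_1,\ldots,\pval_{K-1}\le\alpha_{K-1})\le\alpha_1\cdots\alpha_{K-1}
\quad\text{for all }\alpha_1,\ldots,\alpha_{K-1}\in[0,1].
\end{equation}
With $G$ the distribution function of $\chi^2_{2(K-1)}$, their Fisher combination is
\begin{equation}\label{eq:fisher}
\pF=1-G\Big(-2\sum_{k=1}^{K-1}\log\pval_k\Big).
\end{equation}

\section{Overview of Main Argument}\label{sec:overview}
A randomization test compares the observed assignment with a pool of assignments, of which it is one. Our proof generates the same objects in the opposite order, in three steps per stage.

\begin{enumerate}
\item[{\bf Step 1.}] Generate the pool, without deciding which member is the observed one.
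\item[{\bf Step 2.}] Sort the members by the statistic that each would yield if it were observed, and select one with a fresh uniform variable $U_k$.
\item[{\bf Step 3.}] Note that every member up to the selected one counts towards the $p$-value, so that $\pval_k\ge U_k$.
\end{enumerate}

The next definition lists what these steps require of the tests. Fix sets $\emptyset=V_0\subseteq V_1\subseteq\cdots\subseteq V_{K-1}\subseteq[N]$, and let $X_k=\Zobs_{V_k}$ be the treatments in use up to stage $k$.

\begin{definition}[Cell test]\label{def:cell}
A \emph{cell test} at stage $k$ is given by a fixed partition of the possible values of $X_k$ into cells. Each cell $\mZ$ comes with a set $\mU\subseteq V_k$ of focal units and a statistic $t:\mZ\times\mathbb R^{\mU}\to\mathbb R$, such that:
\begin{enumerate}
\item[(a)] the members of $\mZ$ agree on $V_{k-1}$;
\item[(b)] for $x\in\mZ$ and $i\in\mU$, we have $x_i=0$, and $x$ determines the exposure $w_i(x)$, which is $\ew_k$ or $\ew_{k+1}$;
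\item[(c)] $t(x,y)$ is non-decreasing in $y_i$ if $w_i(x)=\ew_{k+1}$, and non-increasing in $y_i$ if $w_i(x)=\ew_k$.
\end{enumerate}
\end{definition}

Condition (c) is HLT's \emph{exposure monotonicity}. It holds, for instance, for the mean outcome of the focal units at level $\ew_{k+1}$ minus the mean at level $\ew_k$, with an empty mean set to zero.

To run the test, take the cell $\mZ$ that contains $X_k$, with its $\mU$ and $t$. Write $P_{\mZ}$ for the law of $X_k$ given $X_k\in\mZ$. Using fresh random numbers at each stage, draw $X^{(1)},\ldots,X^{(R)}$ independently from $P_{\mZ}$ and report
\begin{equation}\label{eq:mc}
\pval_k=\frac1{R+1}\Big(1+\sum_{r=1}^R\mathbf 1\big\{t(X^{(r)},\Yobs_{\mU})\ge t(X_k,\Yobs_{\mU})\big\}\Big).
\end{equation}
Alternatively, enumerate the cell and report
\begin{equation}\label{eq:exact}
\pval_k=P_{\mZ}\big\{x:\ t(x,\Yobs_{\mU})\ge t(X_k,\Yobs_{\mU})\big\}.
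\end{equation}

\begin{proposition}\label{prop:main}
Let $\pval_1,\ldots,\pval_{K-1}$ come from cell tests, under any design. The sequence $(X_k,\pval_k)_k$ can be generated, with its correct joint law, together with independent variables $U_1,\ldots,U_{K-1}$ uniform on $(0,1]$, so that $U_k$ is independent of $X_{k-1}$ and
\[
\pval_k\ge U_k\quad\text{for every $k$ such that $H_{0k}$ holds.}
\]
\end{proposition}

The proof, in Appendix~\ref{app:prop}, consists of Steps 1--3.

\section{Validity under Non-Uniform Bernoulli Design}\label{sec:bern}
In this section the design is \emph{non-uniform Bernoulli}, meaning that $P(z)=\prod_i p_i^{z_i}(1-p_i)^{1-z_i}$ for known $p_i\in[0,1]$. As in HLT, $w_i(z)$ depends only on $z_{\nei_i}$.

\subsection{Preliminary concepts: Modules and active units}
\begin{definition}[HLT]
A \emph{module} is the disjoint union of a set of \emph{eligible focal units} and a set of \emph{eligible randomization units}, where the second set contains all neighbors of the first. A \emph{module set} is a family of disjoint modules.
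\end{definition}

We call a module \emph{uniform} if its eligible focal units have a common exposure under every assignment. For the number of treated neighbors this holds when they have the same neighbors, which is the case HLT call uniform.

Fix module sets $\mathbb S_1,\ldots,\mathbb S_{K-1}$. Let $V_k$ consist of all units that appear in $\mathbb S_1,\ldots,\mathbb S_k$, and let $E_k$ consist of the eligible focal units of $\mathbb S_k$. Different module sets may overlap, subject to $E_k\cap V_{k-1}=\emptyset$. The \emph{active focal units} under $x\in\{0,1\}^{V_k}$ are
\[
\mU_k(x)=\big\{i\in E_k:\ x_i=0,\ w_i(x)\in\{\ew_k,\ew_{k+1}\}\big\}.
\]
This is well defined because $E_k\cup\nei(E_k)\subseteq V_k$.

\subsection{Testing the full monotone hypothesis, $H_0$}\label{sec:alg}
The test is HLT's Algorithm~2. For $k=1,\ldots,K-1$, it proceeds as follows.
\begin{enumerate}
\item Set $\mU=\mU_k(X_k)$ and $F=\nei(\mU)\setminus V_{k-1}$.
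\item Draw $R$ vectors $x\in\{0,1\}^{V_k}$ independently. Each copies $X_k$ outside $F$. On $F$ it follows the Bernoulli design, conditioned on
\begin{equation}\label{eq:equal}
\mU_k(x)=\mU.
\end{equation}
\item Compute $\pval_k$ from \eqref{eq:mc} with an exposure-monotone statistic. The statistic is chosen by a fixed rule, which may use $\mU$ and the treatments in $V_k\setminus F$.
\end{enumerate}
The $p$-values are then merged by \eqref{eq:fisher}.

\paragraph{The conditioning event.}
Line~3 of HLT's Algorithm~1$'$, which their Algorithm~2 calls, requires only that the units of $\mU$ keep an exposure in $\{\ew_k,\ew_{k+1}\}$. Since $F\cap E_k=\emptyset$, this is the condition
\begin{equation}\label{eq:contain}
\mU_k(x)\supseteq\mU.
\end{equation}
The first step of their proof identifies \eqref{eq:contain} with \eqref{eq:equal} and conditions on the latter. For uniform modules the identification is correct. A module with no active unit is untouched by the draw, and in a module with an active unit every untreated eligible focal unit is already active. In that case the procedure above is exactly the printed one. For other modules a draw can activate a new unit, and Appendix~\ref{app:printed} shows that all three claims below can then fail under \eqref{eq:contain}. Like \eqref{eq:contain}, condition \eqref{eq:equal} can be imposed one module at a time.

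\begin{theorem}[HLT, Theorem 1]\label{thm:bern}
Let the design be non-uniform Bernoulli. For any module sets as above, uniform or not, any exposure-monotone statistics, any $R\ge1$ and any $\alpha\in[0,1]$:
\begin{enumerate}
\item[(i)] under $H_{0k}$, $\PP(\pval_k\le\alpha\mid X_{k-1})\le\alpha$, and hence $\PP(\pval_k\le\alpha)\le\alpha$;
\item[(ii)] under $H_0$, the $p$-values are stochastically larger than uniform;
\item[(iii)] under $H_0$, $\PP(\pF\le\alpha)\le\alpha$.
\end{enumerate}
Probabilities are over the design and the Monte Carlo draws. The same holds for the enumerated $p$-values \eqref{eq:exact}.
\end{theorem}

The proof is in Appendix~\ref{app:bern}.

\begin{remark}[Combination of $p$-values]
HLT deduce (iii) from (ii). However, \eqref{eq:slu} alone does not make Fisher's rule valid; see Appendix~\ref{app:orthant}. We deduce both claims from Proposition~\ref{prop:main}.
\end{remark}

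\begin{remark}[Comparison with previous literature]
HLT's proof analyzes the enumerated $p$-value, although their algorithm reports \eqref{eq:mc}. One could assemble a proof for \eqref{eq:mc} from known arguments: bound each $p$-value by an infeasible one and prove a rank bound for it, as \citet{bugni2026} do for a single test; iterate conditional expectations for (ii), as in \citet{zhang2024}; and invoke a multivariate comparison theorem such as that of \citet{veinott1965} for (iii). Our proof does this work in one selection step. It needs no infeasible $p$-value, no separate treatment of ties, and no comparison theorem. \citet{liu2026} avoid combining $p$-values altogether, but they study a different test, whose $p$-value must be doubled.
\end{remark}

\section{Validity under Arbitrary Designs}\label{sec:general}
For a general design, HLT's Algorithm~3 splits the units into fixed disjoint blocks $B_1,B_2,\ldots$ and runs the biclique test of \citet{puelz2022} on each block in turn. Put $V_k=B_1\cup\cdots\cup B_k$.

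Given $X_{k-1}$, the possible values of $\Zobs_{B_k}$ are partitioned into sets. Each set is paired with focal units in $B_k$ whose exposures can be computed from the treatments in $V_k$. Throughout the set, these units are untreated and exposed to $\ew_k$ or $\ew_{k+1}$. This \emph{biclique decomposition} $\mathcal D_k$ is a function of $X_{k-1}$; any independent randomness used to find it is held fixed. The reference law is the design given $X_{k-1}$, conditioned on the set that contains $\Zobs_{B_k}$. The $p$-value is the upper tail probability, under this law, of an exposure-monotone statistic of the treatments in $V_k$ and the focal outcomes.\footnote{Ties count towards the tail, as in \eqref{eq:exact}. The strict inequality printed in HLT's Appendix~D must be read as a weak one, since otherwise a constant statistic would have $p$-value zero.}

\begin{theorem}[HLT, Theorem 2]\label{thm:general}
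For any design and any $\alpha\in[0,1]$, the biclique $p$-values satisfy $\PP(\pval_k\le\alpha\mid\mathcal D_k,X_{k-1})\le\alpha$ under $H_{0k}$. Under $H_0$ they are stochastically larger than uniform, and $\PP(\pF\le\alpha)\le\alpha$.
\end{theorem}

The proof is in Appendix~\ref{app:general}.

\section{Concluding Remarks}\label{sec:concl}
Both validity theorems of HLT follow once the observed assignment is selected from its own reference pool. The resulting bound also gives somewhat more than the theorems state. Any non-decreasing combination rule that is valid for independent uniform variables may replace Fisher's, including the weighted Fisher and Stouffer rules with fixed positive weights. Moreover, the rule may be applied to any fixed subset of the contrasts, and it is valid for their intersection even if the other contrasts are false.

\appendix
\section*{Supplementary Material}

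\section{Proof of Results}\label{app:proof}

\subsection{Proof of Proposition~\ref{prop:main}}\label{app:prop}
\begin{proof}
For $x$ in a cell, let $Y_{\mU}(x)=(y_i(0,w_i(x)))_{i\in\mU}$. By (b), $\Yobs_{\mU}=Y_{\mU}(X_k)$. Define the \emph{pool} $\mu_k$ to be the empirical distribution of $X_k,X^{(1)},\ldots,X^{(R)}$ in case \eqref{eq:mc}, and $P_{\mZ}$ in case \eqref{eq:exact}. In both cases,
\begin{equation}\label{eq:pool}
\pval_k=\mu_k\big\{x:\ t(x,Y_{\mU}(X_k))\ge t(X_k,Y_{\mU}(X_k))\big\}.
\end{equation}

\underline{1. Generate the pool first.}
The pool determines the cell, and therefore $\mU$, $t$ and, by (a), $X_{k-1}$. Given the pool, $X_k$ has law $\mu_k$. In case \eqref{eq:exact} this is the definition of $P_{\mZ}$. In case \eqref{eq:mc}, the $R+1$ vectors are i.i.d.\ given the cell, so given their unordered list, each entry is equally likely to be $X_k$.

The pairs $(\mu_j,X_j)$ with $j<k$ are functions of $X_{k-1}$ and of the random numbers of earlier stages. Given $X_{k-1}$, they are thus independent of $(\mu_k,X_k)$. Hence the following recipe has the correct joint law: for $k=1,\ldots,K-1$, draw $\mu_k$ from its conditional law given $X_{k-1}$, and then draw $X_k$ from $\mu_k$.

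\underline{2. Sort and select.}
Take independent uniform variables $U_1,\ldots,U_{K-1}$, independent also of the randomness used to draw the pools. List the support of $\mu_k$ as $x^1,\ldots,x^n$ in non-increasing order of $t(x,Y_{\mU}(x))$, breaking ties in any fixed way. Set
\[
X_k=x^J,\qquad\text{where $J$ is the first index with }\ \mu_k\{x^1,\ldots,x^J\}\ge U_k.
\]
The variable $U_k$ is independent of everything generated before this selection, including $X_{k-1}$ and $\mu_k$. So $X_k$ is a draw from $\mu_k$, as the recipe requires.

\underline{3. Count.}
Suppose that $H_{0k}$ holds. For every $j\le J$,
\[
t\big(x^j,Y_{\mU}(x^J)\big)\ \ge\ t\big(x^j,Y_{\mU}(x^j)\big)\ \ge\ t\big(x^J,Y_{\mU}(x^J)\big).
\]
The second inequality is the sorting. For the first, note that by $H_{0k}$ a focal unit at level $\ew_{k+1}$ under $x^j$ shows the smaller of its two possible outcomes, and a focal unit at level $\ew_k$ shows the larger. Replacing $Y_{\mU}(x^j)$ by $Y_{\mU}(x^J)$ can only raise the former outcomes and lower the latter, so (c) applies. Thus $x^1,\ldots,x^J$ all belong to the set in \eqref{eq:pool}, and $\pval_k\ge\mu_k\{x^1,\ldots,x^J\}\ge U_k$.
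\end{proof}

\subsection{Proof of Theorem~\ref{thm:bern}}\label{app:bern}
\begin{proof}
Group the possible values $x$ of $X_k$ first by the set $\mU=\mU_k(x)$, and then by their coordinates outside $F=\nei(\mU)\setminus V_{k-1}$. Take these groups as cells. Condition (a) holds because $F\cap V_{k-1}=\emptyset$, (b) is the definition of $\mU_k$, and (c) is assumed. Within a cell only the coordinates in $F$ vary, so $P_{\mZ}(x)\propto\prod_{j\in F}p_j^{x_j}(1-p_j)^{1-x_j}$ for $x\in\mZ$. This is the law of the draws in Section~\ref{sec:alg}. Each stage is therefore a cell test, and Proposition~\ref{prop:main} applies.

Under $H_{0k}$, the event $\pval_k\le\alpha$ implies $U_k\le\alpha$. This gives (i), because $U_k$ is independent of $X_{k-1}$, and (ii), because the $U_k$ are independent. Under $H_0$ we also have $\pF\ge1-G(-2\sum_k\log U_k)$. The right side is uniform, since the terms $-2\log U_k$ are independent $\chi^2_2$ variables. This gives (iii).
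\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}\label{app:general}
\begin{proof}
Group the possible values of $X_k$ first by their restriction to $V_{k-1}$, and then by the set of the corresponding decomposition that contains their restriction to $B_k$. Conditions (a)--(c) hold by construction, and the biclique $p$-value is \eqref{eq:exact}. Now repeat the last paragraph of the previous proof. Conditioning on $\mathcal D_k$ changes nothing, as it is a function of $X_{k-1}$.
\end{proof}

\section{Two Counterexamples}\label{app:ex}

\subsection{The printed conditioning event for non-uniform modules}\label{app:printed}
Let the network consist of $L+1$ disjoint copies of the path $a-c-b-d$, and let the exposure be the number of treated neighbors, so that the levels are $0,1,2$. Each path is a module with eligible focal units $a,b$ and eligible randomization units $c,d$. The first $L$ paths form $\mathbb S_1$, and the last forms $\mathbb S_2$. Take $p_a=p_b=0$ and $p_c=p_d=1/2$. Let each copy of $a$ have outcome $1$, and every other unit outcome $0$, under all assignments. Then $H_0$ holds.

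Run stage 1, which contrasts levels $0$ and $1$, with the difference in means and with \eqref{eq:contain} in place of \eqref{eq:equal}. Each module falls into one of two cases.
\begin{itemize}
\item With probability $3/4$, $(\Zobs_c,\Zobs_d)\ne(1,1)$. Both $a$ and $b$ are active, and a draw of $(x_c,x_d)$ is uniform on $\{(0,0),(0,1),(1,0)\}$.
\item With probability $1/4$, $(\Zobs_c,\Zobs_d)=(1,1)$. Only $a$ is active, and a draw of $x_c$ is a fair coin.
\end{itemize}
The table gives the probability that a unit lies in the observed set $\mU$ and has a given exposure.
\begin{center}
\begin{tabular}{lcccc}
\hline
 & $a$ at level 1 & $b$ at level 1 & $a$ at level 0 & $b$ at level 0\\
\hline
Observed assignment & $1/2$ & $1/2$ & $1/2$ & $1/4$\\
Monte Carlo draw & $3/8$ & $1/2$ & $5/8$ & $1/4$\\
\hline
\end{tabular}
\end{center}
The modules are i.i.d., so the law of large numbers applies as $L\to\infty$. The observed statistic tends in probability to $\frac12-\frac23=-\frac16$, while each drawn statistic tends to $\frac37-\frac57=-\frac27<-\frac16$. For every fixed $R$, therefore,
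\[
\PP\big(\pval_1=1/(R+1)\big)\to1.
\]
This contradicts (i) and (ii). For two $p$-values with product $q$, we have $\pF=q(1-\log q)$, which increases with $q$. With $R=199$ and $\pval_2\le1$, it follows that $\PP(\pF<0.032)\to1$, which contradicts (iii).

Condition \eqref{eq:equal} removes the problem. In the second case it forbids the draw $x_c=0$, which would activate $b$.

\subsection{The product bound does not validate Fisher's rule}\label{app:orthant}
Let $U$ be uniform on $(0,1)$, and consider the $p$-values $U$ and $1-U$. They satisfy \eqref{eq:slu}, since
\[
\PP(U\le\alpha_1,\ 1-U\le\alpha_2)=\max(\alpha_1+\alpha_2-1,\,0)\le\alpha_1\alpha_2.
\]
Their product never exceeds $1/4$, so $\pF\le(1+\log4)/4<0.6$ with probability one. Hence the combination lemma quoted in HLT (their Lemma~2) needs a stronger hypothesis than \eqref{eq:slu}. Domination of independent uniform variables, as in Proposition~\ref{prop:main}, is such a hypothesis.

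\end{document}
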